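# Direct-Search for Monotone Games from Unreliable Comparisons: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In many games the players have no gradients and can only tell, unreliably, whether a small change of strategy is an improvement. We study this feedback for unconstrained convex-concave problems, and more generally for monotone games, with an $L$-Lipschitz gradient field. Each round gives one comparison per coordinate. In expectation, the correct comparisons carry at least a fixed share $p\in(1/2,1)$ of the $\ell_1$ norm of the field. Let $K=dLR/\epsilon$, where $d$ is the dimension and $R$ bounds the distance to an equilibrium. We prove that the worst-case number of rounds needed to find an $\epsilon$-first-order Nash equilibrium is $K^{\Theta(\log K)}$. The upper bound is attained by a simultaneous direct-search method in which each player uses only her own comparisons, weighted by a power law. The lower bound holds for all randomized algorithms, on strongly-convex-strongly-concave problems whose dimension and condition number are at most $K$. It uses systematic errors and does not apply to exact comparisons. With the same feedback, minimization takes polynomially many rounds.

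## 1 Introduction

Adversarial training, robust optimization and multi-agent learning lead to problems of the form
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y).\tag{1}$$
If $f$ is smooth and convex-concave, the extragradient method (Korpelevich, 1976) solves (1) with polynomially many gradients. Gradients are unavailable when payoffs come from a simulator or from human judgement. Direct-search methods, which act by comparing nearby points, are designed for such situations.

Anagnostidis, Lucchi and Diouane (2021) analyzed direct-search for (1) with estimates that are accurate only with a fixed probability. Their scheme is sequential: the max player nearly solves her problem before each move of the min player. It allows nonconvexity in $x$, but requires a Polyak-Łojasiewicz (PL) condition in $y$, which excludes bilinear games. It also needs numerical payoffs for a sufficient decrease test. They proposed variants with momentum or optimism as future work.

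This raises a basic question. Can unreliable comparisons replace gradients in games, as they do in minimization? For a single objective, stepping along each coordinate in the direction that seems better gives a polynomial rate. In a game this rule fails even with exact signs. For $f(x,y)=xy$ it reads $x'=x-h\operatorname{sign}y$ and $y'=y+h\operatorname{sign}x$, so for every step size
$$|x'|+|y'|\ge x'\operatorname{sign}x+y'\operatorname{sign}y=|x|+|y|\qquad(xy\neq0).$$

We show that comparisons can replace gradients in every smooth unconstrained monotone game that has an equilibrium, and that the price is quasi-polynomial. With $K=dLR/\epsilon$ and the accuracy model of Definition 2, our contributions are the following.

- We give a direct-search method with long-memory negative momentum that finds an $\epsilon$-first-order Nash equilibrium in $K^{O(\log K)}$ rounds, for every fixed accuracy $p>1/2$ (Theorem 4). Any number of players move simultaneously, without observing each other. No PL condition, Lipschitz Hessian or moment bound on the noise is needed.
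- For every fixed $p<1$, we prove that any randomized algorithm needs $K^{\Omega(\log K)}$ rounds when errors may be systematic (Theorem 6). This holds on strongly-convex-strongly-concave problems, even if the algorithm receives a full gradient estimate with relative $\ell_1$ error $1-p$.

In particular, a gradient error of one percent in the $\ell_1$ norm rules out every method that is polynomial in the dimension, the condition number and $LR/\epsilon$.

## 2 Related Work

**Direct-search and sign methods.** Direct-search goes back to Hooke and Jeeves (1961). Its complexity for minimization was studied by Vicente (2013), and by Dzahini (2020) with probabilistically accurate estimates. Bernstein et al. (2018) and Safaryan and Richtárik (2021) analyze descent along noisy gradient signs. The latter weight each partial derivative by the reliability of its sign, and Definition 2 is a condition on that weighted sum. These analyses rely on an objective that decreases, which a game does not provide.

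**Dynamics for games.** Optimism (Daskalakis et al., 2018) and negative momentum (Gidel et al., 2019; Shugart et al., 2026) stabilize gradient descent-ascent, but use gradient magnitudes. Compression with error feedback (Beznosikov et al., 2022) also needs magnitudes before compressing. Barakat (2026) studies continuous games with preference feedback through an ordinal notion of regret. We know of no earlier quasi-polynomial guarantee for simultaneous sign-based dynamics on general monotone games.

**Inexact gradients and lower bounds.** The closest work on systematic errors is that of Vasin et al. (2025). On strongly monotone problems with condition number $\kappa$, they show that gradient descent-ascent tolerates a relative Euclidean error below $1/\kappa$, and extragradient an error of order $1/\sqrt\kappa$. Vasin and Gasnikov (2026) prove lower bounds for minimization with relative errors. Bernasconi et al. (2026) obtain exponential lower bounds for nonconvex-nonconcave problems with exact gradients, whereas our instances are strongly-convex-strongly-concave.

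**Origin of the tools.** Our weights are those of discrete fractional integration (Lubich, 1986), whose stabilizing effect on linear systems is classical (Matignon, 1996). Summing monotonicity inequalities over pairs of times is the multiplier method of Zames and Falb (1968). Zhang et al. (2021) apply related inequalities to games. The lower bound uses chains hidden along random directions (Carmon et al., 2020), and borrows incoherent dictionaries with an $\ell_1$ penalty from sparse recovery (Tropp, 2006).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm and $e_i$ for the coordinate vectors.

### 3.1 Monotone Games

The coordinates of $z\in\mathbb R^d$ are divided among the players, and each player minimizes a differentiable loss. Let $F_i(z)$ be the derivative in $z_i$ of the loss of the player who owns coordinate $i$. We call $F$ the *field* of the game. For (1), $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$.

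**Definition 1.** A point $z$ is an *$\epsilon$-first-order Nash equilibrium* ($\epsilon$-FNE) if each player's block of $F(z)$ has Euclidean norm at most $\epsilon$.

Any point with $\|F(z)\|_1\le\epsilon$ is an $\epsilon$-FNE.

**Assumption 1.** For all $z,z'$, we have $\langle F(z)-F(z'),z-z'\rangle\ge0$ and $\|F(z)-F(z')\|\le L\|z-z'\|$.

**Assumption 2.** There is a point $z^*$ with $F(z^*)=0$ and $\|z_0-z^*\|_\infty\le R$, where $z_0$ is the initial point.

Assumption 1 holds for every convex-concave $f$ with an $L$-Lipschitz gradient. Throughout, $K=dLR/\epsilon\ge1$.

### 3.2 Polls

A *poll* at $z$ returns a vector $s\in\{-1,1\}^d$. The entry $s_i=1$ reports that increasing $z_i$ is bad for its owner.

**Definition 2.** A poll is *$(p,\tau)$-accurate* if, conditionally on the past,
$$\mathbb E\sum_{i:\,s_iF_i(z)<0}|F_i(z)|\le(1-p)\|F(z)\|_1+\frac\tau2.$$
With $\theta=2p-1$, this is equivalent to
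$$\mathbb E\langle F(z),s\rangle\ge\theta\|F(z)\|_1-\tau.\tag{2}$$

The definition covers both random and systematic errors. Part (a) below is the accuracy condition of Anagnostidis et al. (2021), without their variance assumption.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) Let $s_i$ be obtained by comparing estimates of the owner's loss at $z+\sigma e_i$ and at $z$. Suppose that, for each $i$, both estimates are within $\epsilon_f\sigma^2$ of the true values with conditional probability at least $p$. Then the poll is $(p,\,d(L+4\epsilon_f)\sigma)$-accurate.*

*(b) If $\|\tilde F-F(z)\|_1\le\eta\|F(z)\|_1$, then $s=\operatorname{sign}\tilde F$ is $(1-\eta,0)$-accurate, however ties are broken.*

For minimization, where $F=\nabla f$, inequality (2) gives
$$\mathbb Ef(z-hs)\le f(z)-h(\theta\|F(z)\|_1-\tau)+dLh^2/2.$$
If $\tau\le\theta\epsilon/4$, a suitable $h$ therefore brings the average of $\mathbb E\|F\|_1$ below $\epsilon$ in $O(1+dL(f(z_0)-\inf f)/(\theta\epsilon)^2)$ polls.

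## 4 Algorithm & Convergence Guarantees

For $\alpha\in(0,1)$, let $\gamma_j$ be the Taylor coefficients of $(1-t)^{-\alpha}$:
$$\gamma_0=1,\qquad(j+1)\gamma_{j+1}=(j+\alpha)\gamma_j.$$
They are positive and decrease like $j^{\alpha-1}$.

> **Algorithm 1: Long-Memory-Direct-Search**
>
> **Input:** initial point $z_0$, exponent $\alpha$, step size $h$, number of rounds $T$.
>
> For $k=0,\dots,T-1$:
> 1. **Poll.** Obtain $s_k$ at $z_k$.
> 2. **Move.** Set $z_{k+1}=z_0-h\sum_{j=0}^k\gamma_js_{k-j}$.
>
> **Return** $\hat z$, drawn uniformly from $z_1,\dots,z_T$.

Each coordinate is updated from its own comparisons only. The choice $\alpha=1$ would give the memoryless rule of Section 1. For $\alpha<1$, every step is gradually taken back, which is a form of negative momentum.

The analysis compares all pairs of iterates. Let $D$ be the $T\times T$ lower triangular Toeplitz matrix formed from the Taylor coefficients $c_j$ of $(1-t)^\alpha$. Its inverse is formed in the same way from the $\gamma_j$. Define
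$$b_n=\prod_{i=1}^{n-1}\Big(1-\frac\alpha i\Big),\qquad E=D^\top D^{-1}-I.$$

**Lemma 2.** *Under Assumptions 1 and 2, let $F_k=F(z_k)$ and $r_k=\sum_{l=1}^TE_{kl}s_{l-1}$. Every run of Algorithm 1 satisfies*
$$h\sum_{k=1}^T\langle F_k,2s_{k-1}+r_k\rangle\le\sum_{k=1}^T(b_k+b_{T+1-k})\langle F_k,z_0-z^*\rangle.$$

By (2), the terms in $s_{k-1}$ control the residual. The difficulty is that the algorithm does not know the magnitudes of $F_k$, and they may be large precisely when $r_k$ is. The next lemma shows that large values of $r_k$ are rare for every sequence of comparisons.

**Lemma 3.** *Let $q\ge2$ and $\alpha q\le1/4$. For every $g\in[-1,1]^T$,*
$$\Big(\frac1T\sum_{k=1}^T|(Eg)_k|^q\Big)^{1/q}\le7\alpha q.$$

The proof identifies $E$, up to a small diagonal term, with $\alpha$ times a weighted and shifted discrete Hilbert transform. Taking $q$ of order $\log K$ removes the effect of the unknown magnitudes, and leads to $\alpha$ of order $1/\log K$.

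**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that all polls are $(p,\tau)$-accurate, with $\theta=2p-1>0$ and $\tau\le\theta\epsilon/4$. Set*
$$q=2\log_2\frac{20K}\theta,\qquad\alpha=\frac\theta{28q},\qquad T=\Big\lceil\Big(\frac{160K}{\theta^2}\Big)^{1/\alpha}\Big\rceil,\qquad h=\frac{10R}{\theta\,T^\alpha}.$$
*Then Algorithm 1 satisfies $\mathbb E\|F(\hat z)\|_1\le\epsilon$. The number of rounds is $\exp\big(O(\theta^{-1}\log^2(2K/\theta))\big)$.*

Applying the theorem with $\epsilon/2$ gives an $\epsilon$-FNE with probability at least $1/2$, by Markov's inequality. If accuracy is measured by the mean residual $\|F\|_1/d$, the number of rounds does not depend on the dimension or on the number of players. Lemma 1(a) gives the following consequence.

**Corollary 5.** *Under Assumptions 1 and 2, suppose that the function estimates satisfy Lemma 1(a) with $p>1/2$ and $\sigma=\theta\epsilon/(4d(L+4\epsilon_f))$. Then $dT$ comparisons of unilateral deviations suffice to reach $\mathbb E\|F(\hat z)\|_1\le\epsilon$, with $T$ as in Theorem 4. The inaccurate estimates may be arbitrary.*

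## 5 A Matching Lower Bound

We now allow any randomized algorithm, with queries anywhere in $\mathbb R^d$. An *$\eta$-oracle* answers a query $z$ with a vector $\tilde F$ such that
$$\|\tilde F-F(z)\|_1\le\eta\|F(z)\|_1.$$
The answer may depend on the number of earlier queries.

**Theorem 6.** *There are absolute constants $C_0,C_1>0$ with the following property. Let $\eta\in(0,1/2)$ and $K\ge(2/\eta)^{C_0}$. There are parameters $d,L,\mu,R,\epsilon$ with $dLR/\epsilon=K$, $d\le K$ and $L/\mu\le K$ such that, for every randomized algorithm making at most*
$$\exp\Big(C_1\frac{\ln^2K}{\ln(2/\eta)}\Big)$$
*queries, there exist*

- *a $\mu$-strongly-convex-$\mu$-strongly-concave function on $\mathbb R^{d/2}\times\mathbb R^{d/2}$ that satisfies Assumptions 1 and 2 with $z_0=0$, and*
- *an $\eta$-oracle for its field,*

*for which the output is an $\epsilon$-FNE with probability at most $1/100$.*

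By Lemma 1(b), the same bound holds for $(1-\eta,0)$-accurate polls. Theorems 4 and 6 therefore give the complexity $K^{\Theta(\log K)}$ for every fixed $p\in(1/2,1)$. The lower bound remains superpolynomial whenever $\eta=K^{-o(1)}$.

The construction starts from a chain of $M$ bilinear couplings. Until the last link is found, the residuals along the chain telescope to a fixed value. Their $\ell_1$ norm thus stays large, however long the chain is. We attach a stronger chain to every second link. Its residual is large enough for the oracle to conceal that link until the attached chain has been solved. Repeating this to depth $J$ forces $M^{\Omega(J)}$ queries, while the coefficients grow only like $(2/\eta)^{O(J)}$. Finally, we embed the resulting tree in polynomial dimension in a way that preserves convexity-concavity.

These instances satisfy the PL condition. There is no conflict with the polynomial bound of Anagnostidis et al. (2021), whose estimates become more precise for each player as her own step size shrinks. Here the error is measured against the whole field.

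## 6 Conclusion

Unreliable comparisons suffice to solve smooth unconstrained monotone games, and momentum with a power-law memory attains the optimal number of rounds up to a constant factor in the exponent. That number is quasi-polynomial, whereas minimization with the same feedback is polynomial. Our constants are large, and we make no claim about practical performance. The upper bound concerns a random iterate rather than the last one. The lower bound needs systematic errors, and does not decide whether exact polls admit a polynomial method under Assumptions 1 and 2.

## Appendix A: Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

(a) The difference of the true losses is within $L\sigma^2/2$ of $\sigma F_i(z)$. Hence, if $|F_i(z)|>(L/2+2\epsilon_f)\sigma$, the sign $s_i$ is correct with probability at least $p$. The remaining coordinates carry a total mass of at most $d(L/2+2\epsilon_f)\sigma$.

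(b) If $s_iF_i(z)<0$, then $|F_i(z)|\le|\tilde F_i-F_i(z)|$. Summing over these $i$ gives the claim. ∎

### A.2 Proof of Lemma 2

We first record some properties of the coefficients. We have $c_0=1$ and $(j+1)c_{j+1}=(j-\alpha)c_j$, so $c_j<0$ for $j\ge1$. Put $\Gamma_n=\prod_{i=1}^{n-1}(1+\alpha/i)$. By induction on $n\ge1$,
$$nc_n=-\alpha b_n,\qquad n\gamma_n=\alpha\Gamma_n,\qquad\sum_{j<n}c_j=b_n,\qquad\sum_{j<n}\gamma_j=\Gamma_n.\tag{3}$$
Since $\ln n\le\sum_{i=1}^{n-1}1/i\le1+\ln n$, we also have
$$b_n\le n^{-\alpha},\qquad\Gamma_n\le(en)^\alpha.\tag{4}$$

The matrix $P=D+D^\top$ is symmetric and has nonpositive off-diagonal entries. By (3), its $k$th row sum is $b_k+b_{T+1-k}>0$. Monotonicity and $F(z^*)=0$ give
$$\sum_{k,l}P_{kl}\langle F_k,z_l-z^*\rangle=\sum_k(P\mathbf 1)_k\langle F_k,z_k-z^*\rangle-\sum_{k<l}P_{kl}\langle F_k-F_l,z_k-z_l\rangle\ge0.$$
Now substitute $z_l-z^*=z_0-z^*-h\sum_j(D^{-1})_{lj}s_{j-1}$ on the left and use $PD^{-1}=2I+E$. ∎

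### A.3 Proof of Lemma 3

We use the theorem of Bañuelos and Kwaśnicki (2019). For $r\ge2$, it states that the operator $(Ha)_k=\sum_{l\ne k}a_l/(k-l)$ has norm $\pi\cot(\pi/(2r))\le2r$ on $\ell_r(\mathbb Z)$.

Fix $k,l$. For $t\ge\max(k,l)$, set $\Delta_t=(t-k)c_{t-k}\,(t-l)\gamma_{t-l}$. The recurrences for $c_j$ and $\gamma_j$ give
$$\Delta_t-\Delta_{t+1}=\alpha(k-l+\alpha)\,c_{t-k}\gamma_{t-l}.$$
Since $\Delta_{\max(k,l)}=0$, summing over $t\le T$ and using (3) yields
$$(D^\top D^{-1})_{kl}=\frac{\alpha\,b_{T+1-k}\,\Gamma_{T+1-l}}{k-l+\alpha}.$$
Write $n=T+1-k$ and $\tilde g_l=g_l\Gamma_{T+1-l}/\Gamma_T\in[-1,1]$. Then
$$(Eg)_k=(b_n\Gamma_n-1)g_k+\alpha\,(b_n\Gamma_T)\sum_{l\ne k}\frac{\tilde g_l}{k-l+\alpha}.\tag{5}$$
Because $b_n\Gamma_n=\prod_{i=1}^{n-1}(1-\alpha^2/i^2)$, the first term is at most $2\alpha^2$ in absolute value.

For the second term, let $|\cdot|_r$ be the $L^r$ norm for the uniform probability measure on $\{1,\dots,T\}$. By (4) and $2q\alpha\le1/2$,
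$$|b_n\Gamma_T|_{2q}^{2q}\le\frac1T\sum_{n=1}^T\Big(\frac{eT}n\Big)^{1/2}<4,$$
so $|b_n\Gamma_T|_{2q}\le\sqrt2$. Next, $\alpha\le1/8$ implies
$$\sum_{j\ne0}\Big|\frac1{j+\alpha}-\frac1j\Big|=\sum_{j\ge1}\frac{2\alpha}{j^2-\alpha^2}\le1.$$
The sum in (5) therefore has $|\cdot|_{2q}$ norm at most $4q+1$. By Hölder's inequality,
$$|Eg|_q\le2\alpha^2+\sqrt2\,\alpha(4q+1)\le7\alpha q.\qquad∎$$

### A.4 Proof of Theorem 4

Let $\operatorname{Av}$ denote expectation combined with uniform averaging over $k\in\{1,\dots,T\}$ and $i\in\{1,\dots,d\}$. Put $u=\operatorname{Av}|F_{k,i}|$, so that $\mathbb E\|F(\hat z)\|_1=du$. Suppose for a contradiction that $u>\epsilon/d$.

**Size of the field.** By (3) and (4),
$$\|z_k-z^*\|_\infty\le R+h(eT)^\alpha\le20R/\theta.$$
Hence $(\operatorname{Av}F_{k,i}^2)^{1/2}\le20LR/\theta\le(20K/\theta)u$. Let $q'=q/(q-1)$. Interpolation between $L^1$ and $L^2$ gives
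$$(\operatorname{Av}|F_{k,i}|^{q'})^{1/q'}\le(20K/\theta)^{2/q}u=2u.\tag{6}$$

**The main term.** The $\gamma_j$ decrease from $\gamma_0=1$, so $\|z_k-z_{k-1}\|_\infty\le2h$. It follows that $\|F_k-F_{k-1}\|_1\le2dLh$. Applying (2) at $z_{k-1}$, we obtain
$$\mathbb E\langle F_k,s_{k-1}\rangle\ge\theta\,\mathbb E\|F_k\|_1-\tau-4dLh.\tag{7}$$

**The remainder.** Apply Lemma 3 to each coordinate of each run. With (6) and Hölder's inequality, this gives
$$\operatorname{Av}|F_{k,i}r_{k,i}|\le14\alpha qu=\theta u/2.\tag{8}$$

**The initial distance.** By (4), $|b_k|_q\le T^{-\alpha}(1-\alpha q)^{-1/q}\le\frac54T^{-\alpha}$. Using (6) again,
$$\operatorname{Av}\big[(b_k+b_{T+1-k})\,|F_{k,i}|\,R\big]\le5RT^{-\alpha}u=h\theta u/2.\tag{9}$$

Take expectations in Lemma 2 and divide by $hdT$. Inequalities (7)–(9) give
$$2(\theta u-\tau/d-4Lh)-\theta u/2\le\theta u/2,$$
that is, $\theta u\le2\tau/d+8Lh$. The choice of $T$ ensures $h\le\theta\epsilon/(16dL)$, and $\tau\le\theta\epsilon/4$ by assumption. Thus $u\le\epsilon/d$, a contradiction. ∎

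## Appendix B: Proofs of Section 5

Fix $C=\lceil48/\eta\rceil$, an even integer $M\ge6$ and an integer $J\ge2$. Set $Q=JMC^{2J}$.

### B.1 A Tree of Chains

The nodes of the tree are words over $\{1,\dots,M\}$, and $|w|$ is the length of a word $w$. The root $\emptyset$ is internal. An internal node $w$ has the children $w1,\dots,wM$. The child $wt$ is internal if $t$ is even, $t<M$ and $|wt|<J$. Otherwise it is a leaf.

Number the non-root nodes $1,\dots,N$ in post-order, so that siblings appear from left to right and each node directly follows its descendants. We identify nodes with their numbers. Counting gives $(M/3)^J\le N\le M^J$.

For an internal node $w\ne\emptyset$, let $w^-$ and $w^+$ be its left and right neighbors among its siblings. The nodes $w^-$, $w^+$, $w1$ and $wM$ are leaves, and the numbering contains the consecutive run
$$w^-,\ w1,\ \dots,\ wM,\ w,\ w^+.\tag{10}$$

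For $a\in\mathbb R^N$, put $\tilde a_w=a_w+Ca_{w1}$ at internal non-root nodes and $\tilde a_w=a_w$ at leaves. Put also $\tilde a_{w0}=\tilde a_{w(M+1)}=0$. Define the skew-symmetric matrix $A$ by
$$\langle a',Aa\rangle=\sum_{w\text{ internal}}C^{2|w|}\sum_{t=1}^M\tilde a'_{wt}\big(\tilde a_{w(t+1)}-\tilde a_{w(t-1)}\big),$$
and let $\Phi(a)=Aa+Ce_1$. With the convention $\Phi_\emptyset=1$, its entries are
$$\Phi_{wt}=C^{2|w|}\big(\tilde a_{w(t+1)}-\tilde a_{w(t-1)}\big)+\mathbf 1_{\{t=1\}}\,C\,\Phi_w.\tag{11}$$

For $1\le k<N$, let $\mathcal S_k$ be the set of all children of proper ancestors of node $k+1$. The root counts as an ancestor. Write $\Sigma_k(a)=\sum_{j\in\mathcal S_k}|\Phi_j(a)|$.

**Lemma 7.**

*(i) $\|Aa\|_1\le Q\|a\|_1$ for all $a$.*

*(ii) $\Phi(a^*)=0$, where $a^*$ equals $-C$ at the even children of the root and $0$ elsewhere.*

*(iii) Let $1\le k<N$, and suppose that $a_j=0$ for all $j>k$. Then every $j>k$ with $\Phi_j(a)\ne0$ lies in $\mathcal S_k$. Moreover,*
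$$\Sigma_k(a)\ge C\qquad\text{and}\qquad\sum_{j>k+2}|\Phi_j(a)|\le\Sigma_k(a)/C.$$

*Proof.* A nonzero entry of $A$ joins two adjacent siblings, or joins some $w1$ to $w^-$ or $w^+$. Each column thus has at most six nonzero entries, each of size at most $C^{2J-2}$. This proves (i). Part (ii) follows by substitution in (11).

For (iii), telescoping in (11) gives
$$\sum_{t\text{ odd}}\Phi_{wt}=C\Phi_w+C^{2|w|}a_{wM},\qquad\sum_{t\text{ even}}\Phi_{wt}=-C^{2|w|}a_{w1}.$$
Consequently, whenever $a_{wM}=0$,
$$\sum_{t=1}^M|\Phi_{wt}|\ge C|\Phi_w|+C^{2|w|}|a_{w1}|.\tag{12}$$
The last child of the root is node $N>k$. So (12) applies at the root and gives $\Sigma_k(a)\ge C$.

Node $k+1$ belongs to $\mathcal S_k$. By (10), the only nonzero entries of $A$ between non-consecutive nodes are at the pairs $(w^-,w)$ and $(w1,w^+)$. Hence, if $j>k+1$ and $\Phi_j\ne0$, then $j\in\{w,w^+\}$ for an internal node $w$ with $w^-\le k<w$. Node $k+1$ is then $w$ or a descendant of $w$. In both cases $w,w^+\in\mathcal S_k$.

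If in addition $j>k+2$, then $w\ge k+2$. In that case $w$ is a proper ancestor of $k+1$, and $a$ vanishes at $wM$ and at all later nodes. Equation (11) gives $\Phi_{w^+}=-C^{2|w|-1}a_{w1}$, and (12) gives
$$|\Phi_w|+|\Phi_{w^+}|\le\frac1C\sum_{t=1}^M|\Phi_{wt}|.$$
Summing over these $w$ completes the proof. ∎

### B.2 The Objective

Set
$$B=Q^{58},\quad d=2JMB,\quad\Lambda=Q^3,\quad\delta=\mu=Q^{-3},\quad\zeta=Q^{-28},\quad\rho=Q/\sqrt B.$$
Split the coordinates of $\mathbb R^{d/2}$ into $JM$ blocks of size $B$, indexed by a length and a last letter. For each node $j$, let $Z_j$ have independent uniform entries $\pm B^{-1/2}$ on the block of $j$, and zeros elsewhere. Let $Z$ be the matrix with these independent unit columns.

For $\xi=(a,a')\in\mathbb R^{2N}$, define
$$\mathbf Z\xi=(Za,Za'),\qquad\mathbf A\xi=(Aa',Aa),\qquad\beta=(Ce_1,Ce_1).$$
Then $\mathbf A$ is skew-symmetric and $\mathbf A\xi+\beta=(\Phi(a'),\Phi(a))$.

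For $v=(v_x,v_y)\in\mathbb R^d$, write $\|v\|_\star=\|v\|_1/\sqrt B$. We have
$$\|v\|_\star\le Q\|v\|,\qquad\|\mathbf Z\xi\|\le\|\xi\|_1,\qquad\|\mathbf Z\xi\|_\star\le\|\xi\|_1.\tag{13}$$
Distinct nodes of $\mathcal S_k$ use distinct blocks. Therefore $|\mathcal S_k|\le JM$ and
$$\|v\|_\star\ge\sum_{j\in\mathcal S_k}\big(|\langle Z_j,v_x\rangle|+|\langle Z_j,v_y\rangle|\big).\tag{14}$$

Define
$$f_0(x,y)=\inf_a\sup_{a'}\Big\{\langle a,Aa'\rangle+\delta\|a\|_1-\delta\|a'\|_1+\frac\Lambda2\|x-Za\|^2-\frac\Lambda2\|y-Za'\|^2\Big\}.\tag{15}$$

**Lemma 8.** *For every $Z$, the function $f_0$ is convex-concave and differentiable, and its field $V$ is monotone and $\Lambda$-Lipschitz. At each $z=(x,y)$, problem (15) has a saddle point $\xi$, and $v=V(z)$ satisfies*
$$v=\Lambda(z-\mathbf Z\xi),\qquad\mathbf Z^\top v\in\mathbf A\xi+\delta\,\partial\|\xi\|_1,\tag{16}$$
$$\|v\|\le\Lambda\|z\|,\qquad\|\xi\|_1\le\Lambda\|z\|^2/(4\delta).\tag{17}$$
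*The same statements hold if $a$ and $a'$ are restricted to the first $k$ nodes, with the inclusion restricted to those nodes.*

*Proof.* The expression in braces is continuous and convex-concave in $(a,a')$. It tends to $+\infty$ as $\|a\|\to\infty$ with $a'=0$, and to $-\infty$ as $\|a'\|\to\infty$ with $a=0$. These conditions give a saddle point (Ekeland and Temam, 1976, Proposition VI.2.2).

The supremum over $a'$ is jointly convex in $(x,a)$, so $f_0$ is convex in $x$. Exchanging the infimum and the supremum shows that $f_0$ is concave in $y$. Freezing the optimal $a$ gives a quadratic upper bound on $f_0(\cdot,y)$ that is tight at $x$. By convexity, $\nabla_xf_0$ exists and equals $\Lambda(x-Za)$. The same argument applies to $y$, and (16) follows from the optimality conditions.

The map $\xi\mapsto\mathbf A\xi+\delta\,\partial\|\xi\|_1$ is monotone. Two solutions of (16) therefore satisfy
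$$\langle v-\bar v,z-\bar z\rangle\ge\|v-\bar v\|^2/\Lambda.$$
So $V$ is monotone and $\Lambda$-Lipschitz, and $f_0$ is continuously differentiable. Pairing the inclusion in (16) with $\xi$ gives $\delta\|\xi\|_1=\langle v,z\rangle-\|v\|^2/\Lambda$, which implies (17). The proof for the restricted problem is identical. ∎

The hard objective is
$$f(x,y)=f_0(x,y)+C\langle Z_1,x-y\rangle+\psi(x)-\psi(y),$$
where
$$\psi(x)=\frac\mu2\|x\|^2+\frac{dQ^5}2\sum_i(|x_i|-\rho)_+^2.$$
Its field is $F(z)=G(z)+W(z)+\mu z$, with
$$G(z)=V(z)+\mathbf Z\beta,\qquad W_i(z)=dQ^5\operatorname{sign}(z_i)(|z_i|-\rho)_+.$$
For every $Z$, the function $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave and $F$ is $2dQ^5$-Lipschitz. The saddle point of $f$ has norm at most $\|F(0)\|/\mu=\sqrt2\,CQ^3\le Q^4$.

Call $Z$ *incoherent* if $|\langle Z_j,Z_{j'}\rangle|\le\zeta$ for all $j\ne j'$. In that case
$$\|(\mathbf Z^\top\mathbf Z-I)\xi\|_\infty\le\zeta\|\xi\|_1\quad\text{for all }\xi.\tag{18}$$
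Call $z$ *near* if $\|z\|_\infty\le2\rho$. A near point has $\|z\|\le Q^2$, so (17) gives
$$\|v\|\le Q^5,\qquad\|\xi\|_1\le Q^{10}/4.\tag{19}$$

**Lemma 9.** *Let $Z$ be incoherent and let $z$ be near. Suppose that $\bar v=\Lambda(z-\mathbf Z\bar\xi)$ and*
$$\mathbf Z^\top\bar v\in\mathbf A\bar\xi+\delta\,\partial\|\bar\xi\|_1+r+r',$$
*where $\|\bar\xi\|_1\le Q^{10}/2$, $\|r\|_1\le Q^{11}/2$ and $\|r'\|_\infty\le\zeta Q^{11}/2$. Then $\|V(z)-\bar v\|\le\|r\|_1+Q^{-2}$.*

*Proof.* Let $(\xi,v)$ solve (16) at $z$. Monotonicity gives
$$\langle\mathbf Z^\top(v-\bar v)+r+r',\xi-\bar\xi\rangle\ge0.$$
We have $\mathbf Z(\xi-\bar\xi)=-(v-\bar v)/\Lambda$ and $\|\xi-\bar\xi\|_1\le Q^{10}$. Replacing $r$ by $\mathbf Z^\top\mathbf Zr$ and bounding the difference by (18), we get
$$\|v-\bar v\|^2\le\|\mathbf Zr\|\,\|v-\bar v\|+\Lambda\big(\zeta\|r\|_1+\|r'\|_\infty\big)Q^{10}\le\|r\|_1\|v-\bar v\|+Q^{-4}.$$
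Solving this quadratic inequality proves the claim. ∎

The next lemma shows that $W$ cannot cancel $G$. From here on, $\operatorname{sign}0=0$.

**Lemma 10.** *If $Z$ is incoherent and $z$ is near, then $\|G(z)\|_\star\le6\|F(z)\|_\star+11$.*

*Proof.* Let $\xi^*=(a^*,a^*)$, so that $\mathbf A\xi^*=-\beta$ by Lemma 7(ii). Put $z^\circ=\mathbf Z(\xi^*-\beta/\Lambda)$. The columns involved lie in distinct blocks, so $\|z^\circ\|_\infty\le C/\sqrt B\le\rho/2$.

Apply Lemma 9 at $z^\circ$ with
$$\bar\xi=\xi^*,\qquad\bar v=-\mathbf Z\beta,\qquad r=-\delta\operatorname{sign}\xi^*,\qquad r'=(I-\mathbf Z^\top\mathbf Z)\beta.$$
It gives $\|G(z^\circ)\|\le\delta M+Q^{-2}\le2Q^{-2}$, and hence $\|G(z^\circ)\|_\star\le1$. Since $G$ is monotone,
$$\langle G(z)+W(z)-G(z^\circ),z-z^\circ\rangle\ge\langle W(z),z-z^\circ\rangle\ge\frac\rho2\|W(z)\|_1.$$
We also have $\|z-z^\circ\|_\infty\le5\rho/2$ and $\|\mu z\|_\star\le1$. It follows that $\|W(z)\|_\star\le5(\|F(z)\|_\star+2)$. The claim now follows from $G(z)=F(z)-W(z)-\mu z$. ∎

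### B.3 The Oracle

For $1\le k<N$, we define an answer $\tilde F^{(k)}(z)$ that depends only on $z$ and on the columns $Z_j$ with $j\le k+2$.

If $z$ is not near, let $\tilde F^{(k)}(z)=W(z)$.

If $z$ is near, restrict (15) to the first $k$ nodes. Let $\hat\xi=(\hat a,\hat a')$ be its saddle point of least norm, extended by zeros, and let $\hat v=\Lambda(z-\mathbf Z\hat\xi)$. Both depend only on $z$ and $Z_1,\dots,Z_k$. Let $u$ be the part of $\mathbf A\hat\xi$ on the nodes $j>k$, and let $u^{\mathrm{hid}}$ be its part on the nodes $j>k+2$. Set
$$\tilde F^{(k)}(z)=\hat v+\mathbf Z(u-u^{\mathrm{hid}}+\beta)+W(z)+\mu z.$$

**Lemma 11.** *Let $Z$ be incoherent. If $z$ is near, assume also that*
$$|\langle Z_j,\hat v_x\rangle|\le\zeta\|\hat v\|\quad\text{and}\quad|\langle Z_j,\hat v_y\rangle|\le\zeta\|\hat v\|\qquad\text{for all }j>k.\tag{20}$$
*Then $\|\tilde F^{(k)}(z)-F(z)\|_1\le\eta\|F(z)\|_1$ and $\|F(z)\|\ge1/Q$.*

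*Proof.* By (13), the second claim follows once we show $\|F(z)\|_\star\ge1$.

**Case 1: $z$ is not near.** Here $\|W(z)\|_1\ge dQ^5\|z\|_\infty/2$. By (17) and $\|\mathbf Z\beta\|_\infty\le\|z\|_\infty$,
$$\|F(z)-W(z)\|_1\le d(\Lambda+2)\|z\|_\infty\le\|W(z)\|_1/Q.$$
Thus $\|F(z)\|_1\ge\|W(z)\|_1/2$, and the relative error is at most $2/Q\le\eta$. Moreover, $\|F(z)\|_\star\ge dQ^6/(2B)\ge1$.

**Case 2: $z$ is near.** Put $\Sigma=\Sigma_k(\hat a)+\Sigma_k(\hat a')$. Since $\beta$ vanishes on the nodes $j>k$, Lemma 7(iii) gives
$$\Sigma\ge2C,\qquad\|u\|_1\le\Sigma,\qquad\|u^{\mathrm{hid}}\|_1\le\Sigma/C.\tag{21}$$
It also shows that $u$ has at most $2JM\le Q$ nonzero entries. Lemma 7(i) and (19) give $\|u\|_1\le Q^{11}/4$.

We first construct an approximate solution of (16). Let
$$\bar\xi=\hat\xi-u/\Lambda,\qquad\bar v=\Lambda(z-\mathbf Z\bar\xi)=\hat v+\mathbf Zu.$$
Use the restricted optimality condition on the nodes $j\le k$, inequality (20) on the other nodes, and (18) for $u$. This gives
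$$\mathbf Z^\top\bar v=\mathbf A\hat\xi+\delta\omega+r',\qquad\|r'\|_\infty\le\zeta(\|\hat v\|+\|u\|_1)\le\zeta Q^{11}/2,\tag{22}$$
where $\omega\in\partial\|\hat\xi\|_1$ vanishes on the nodes $j>k$.

Since $\omega-\operatorname{sign}u\in\partial\|\bar\xi\|_1$, the inclusion in Lemma 9 holds with $r=\mathbf Au/\Lambda+\delta\operatorname{sign}u$. We have $\|r\|_1\le(\|u\|_1+1)/Q^2\le Q^{11}/2$ and $\|\bar\xi\|_1\le Q^{10}/2$, so the lemma applies. For $g=\bar v+\mathbf Z\beta$, it gives, together with (13),
$$\|G(z)-g\|_\star\le(\Sigma+2)/Q\le\Sigma/C.\tag{23}$$
Because $\tilde F^{(k)}(z)-F(z)=g-G(z)-\mathbf Zu^{\mathrm{hid}}$, inequalities (13), (21) and (23) yield
$$\|\tilde F^{(k)}(z)-F(z)\|_\star\le2\Sigma/C.\tag{24}$$

It remains to bound the field from below. By (18) and (22), each entry of $\mathbf Z^\top g$ is within $2\delta$ of the corresponding entry of $(\Phi(\hat a'),\Phi(\hat a))$. Hence (14) gives $\|g\|_\star\ge\Sigma-4JM\delta\ge\Sigma-1$. By (23), $\|G(z)\|_\star\ge\Sigma/2$. Lemma 10 and $\Sigma\ge2C\ge192$ then give
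$$\|F(z)\|_\star\ge\Sigma/24\ge1.$$
Combined with (24), this bounds the relative error by $48/C\le\eta$. ∎

### B.4 Proof of Theorem 6

Consider an algorithm that makes at most $N/2-1$ queries, and treat its output as one further query. In an *ideal run*, answer the $t$th query with $\tilde F^{(k)}$ for $k=2t-1<N$.

By induction, the $t$th query depends only on the random seed of the algorithm and on $Z_1,\dots,Z_k$. The same is true of the associated vector $\hat v$, which is therefore independent of every $Z_j$ with $j>k$. For any vector $v$ independent of $Z_j$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle Z_j,v\rangle|>\zeta\|v\|\big)\le2e^{-B\zeta^2/2}=2e^{-Q^2/2}.$$
Incoherence involves at most $N^2/2$ such events, and condition (20) involves at most $N^2$ over the whole run. Since $N\le M^J\le e^Q$, all these conditions hold except with probability at most $3e^{2Q-Q^2/2}<1/100$. By averaging, there is a fixed $Z$ for which they hold with probability at least $99/100$ over the seed.

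For this $Z$, let the actual oracle return the ideal answer if it has relative $\ell_1$ error at most $\eta$, and $F(z)$ otherwise. This is an $\eta$-oracle. By Lemma 11, with probability at least $99/100$ the actual run equals the ideal run and its output satisfies $\|F\|\ge1/Q$. Such a point is not an $\epsilon$-FNE for $\epsilon=1/(2Q)$.

Finally, we choose the parameters. With $L=2dQ^5$ and $R=Q^4$, we have
$$d\le Q^{59}/2,\qquad L/\mu\le Q^{67},\qquad dLR/\epsilon=4d^2Q^{10}\le Q^{128}.$$
Given $K$, let $M$ be the largest even integer not exceeding $K^{1/256}$, and let
$$J=\Big\lfloor\frac{\ln K}{768\ln C}\Big\rfloor.$$
Since $C\le(2/\eta)^4$, a large enough absolute constant $C_0$ ensures $M\ge6$ and $J\ge2$. We also have $Q\le MC^{3J}\le K^{1/128}$. The three quantities above are thus at most $K$, and we may enlarge $R$ so that $dLR/\epsilon=K$. The number of queries covered by the argument is
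$$\frac N2-1\ge\frac12\Big(\frac M3\Big)^J-1\ge\exp\Big(C_1\frac{\ln^2K}{\ln(2/\eta)}\Big)$$
for an absolute constant $C_1>0$, provided that $C_0$ is large enough. ∎
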